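# Verifying Heap Programs of Bounded Width Using Self-Certifying Constrained Horn Clauses

Claude

*Autonomous unpublished manuscript*

The knitted-tree encoding of Faella and Parlato reduces memory safety, termination included, to constrained Horn clauses (CHCs), provided that the number of visits and allocations per input node is bounded. This paper replaces both bounds with a weaker one, on the carving width of the execution graphs. Given a program, a precondition and a number $w$, we build in time polynomial in their size and in $w$ a CHC system over the program's own data theory, with one well-foundedness condition. For any program, a solution proves both memory safety and that the width is at most $4w$. A solution exists whenever the program is memory safe and has width at most $w$. A variant made of ordinary CHCs verifies strictly more programs than knitted-trees do. Finally, bounded width is necessary for a CHC encoding to remain exact when the steps of the program are guarded by uninterpreted relations.

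## 1 Introduction

A verifier for heap-manipulating programs faces unbounded heaps and unbounded data at the same time. CHC solvers can handle the data once the heap has been encoded away. Faella and Parlato [1, 2] give such an encoding for programs whose input is a data tree. They record an execution in a *knitted-tree*, which has $m$ spare cells and $n$ frames per node. Errors and overflows of these two bounds are then detected by CHCs [1, Theorems 6.2 and 7.2], and the bounds are raised until no overflow remains [1, Theorem 8.3].

This procedure can prove safety only for linear-time programs that pass through each node a bounded number of times. Moving from one pointer variable to another counts as passing through all the nodes in between. Even a program that walks along two lists in lock-step is therefore out of reach.

We use a single parameter instead, the carving width of the **execution graph**, which links each step to the next step and to the next access to the same node. Our clauses assemble this graph from pieces with small boundaries, called **patches**, in an order that need not follow the input tree or the passage of time. The resulting reduction (Theorem 8.1) is sound for all programs and complete for those of bounded width, over every data theory. It places no separate limit on visits, allocations or running time.

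Exploring the executions of small width is a known way to find bugs [11, 12, 13]. A proof of safety must also show that no other executions exist. Since decompositions are guessed, the failure of one guess says nothing, and there is no counterpart to an overflowing log. We solve this problem with **rank certificates**. These label each edge with a matrix of rank at most two, subject to a conservation law at every vertex. They witness large width up to a factor of four, and the size of a label does not depend on the length of the execution. The same clauses can thus search for an execution that is too wide.

Termination also needs a new argument, because bounded width does not bound time. We cut an infinite execution into finite patches along small boundaries. Termination then becomes equivalent to the **well-foundedness** of a single predicate, a standard extension of CHCs [3]. A counter can replace this condition for all programs verified by knitted-trees, and for all programs of bounded width over finite or densely ordered data.

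The width restriction is **optimal** among encodings that do not depend on the meaning of the data relations. When each step is guarded by an uninterpreted relation, an exact CHC encoding exists if and only if the width is bounded (Theorem 9.1). For a fixed number of pointer fields, our clauses use the least possible number of variables of the guarded sort, up to a constant factor.

*Organization of the paper.* §2 and §3 fix the notation and the program model. §4 introduces patches, and §5 rank certificates. §6 gives the clauses, and §7 treats termination. §8 states the main theorem and compares it with knitted-trees. §9 proves the lower bound. Related work and open directions are in §10 and §11.

## 2 Preliminaries

This section collects the facts we need about CHCs and carvings. We write $[j]$ for $\{1,\dots,j\}$.

### 2.1 Constrained Horn Clauses

The *data theory* $\mathcal D$ is a fixed many-sorted structure that includes the Booleans. A CHC has the form $H\leftarrow C\wedge B_1\wedge\dots\wedge B_j$. Here $C$ is a quantifier-free constraint, each $B_i$ applies an unknown predicate to variables, and $H$ is such an atom or $\bot$. A clause with head $\bot$ is a *query*.

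The other clauses have a *minimal model*, which consists of the facts with a finite derivation tree. A system is satisfiable iff its minimal model violates no query. Using auxiliary Boolean variables, any polynomial-time test on bit vectors can be written as a constraint of polynomial size.

A *chain* of a binary relation is a sequence in which each element is related to the next. The relation is *well-founded* if it has no infinite chain. A satisfiable system has a solution in which a given predicate is well-founded iff its minimal model is such a solution.

### 2.2 Carvings

Graphs may have parallel edges but no loops. For a set $Z$ of vertices, $\delta(Z)$ is the set of edges with exactly one end in $Z$, regardless of direction.

A *carving* of a finite graph $(V,E)$ is the family of all sets obtained by starting from $V$ and repeatedly splitting a set into two nonempty parts, down to singletons. The **width** of the graph is the minimum, over all carvings, of the largest $|\delta(Z)|$ in the carving [4].

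Given $w\ge1$, a set $A\subseteq[3w+1]$ is *balanced* if $w<|A|\le 2w$. The complement of a balanced set is balanced.

**Lemma 2.1.**

1. *Passing to an induced subgraph does not increase the width.*
2. *Adding a vertex of degree at most 2 increases the width by at most 2.*
3. *If $\tau:[3w+1]\to V$ maps at most $2w$ indices to each vertex, then every carving contains a set $Z$ with $\tau^{-1}(Z)$ balanced.*

*Proof.* For (1), intersect the carving with the smaller vertex set. For (2), split off the new vertex first. For (3), start at $V$ and move to a part with at least half of the current indices, until at most $2w$ remain. At least $w+1$ are left at that point. □

## 3 Heap-Manipulating Programs and Their Width

This section describes programs by transition formulas and defines their execution graphs.

A *pointer* is an address or **nil**. A *state* $s$ is a tuple of data values and pointers. The *content* $c$ of a node consists of $k\ge1$ pointers, a tuple of data values and a flag *freed*.

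Preconditions are symbolic data-tree automata, as in [1]. An automaton state is a tuple of data values. A *run* assigns one to each node of a finite $k$-ary data tree so that a constraint $\mathit{Node}(q_1,\dots,q_k,d,q)$ holds at every node. Here $d$ and $q$ are the data and the automaton state of the node, and $q_j$ is the automaton state of its $j$-th child, or **nil** if that child is missing.

*Definition 3.1.* An **instance** $\mathcal I$ consists of quantifier-free formulas *Node*, *Init*, *Loc*, *New*, *Acc* and *Err*, in which pointers occur only in equalities.

An **execution** starts from a data tree $T$ with a run. The tree is stored in the heap at distinct addresses, with all flags unset. Step 0 chooses a state $s$ with $\mathit{Init}(q,a,s)$, where $q$ and $a$ are the automaton state and the address of the root. Both are **nil** if $T$ is empty. Then follow finitely or infinitely many steps, each changing the state from $s$ to $s'$ in one of three ways:

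- a *local step* satisfies $\mathit{Loc}(s,s')$;
- an *allocation* creates a node with content $c'$ at an address $a$ that no earlier node had, and satisfies $\mathit{New}(s,a,s',c')$;
- an *access* changes the content of the node at $a$ from $c$ to $c'$, possibly with $c'=c$, and satisfies $\mathit{Acc}(s,a,c,s',c')$.

The instance is **memory safe** if no execution is infinite and none reaches a state satisfying *Err*. □

**The programs of [1].** A program and a precondition in the sense of [1] translate into an instance in polynomial time. The state holds the program counter and the variables. *Init* includes the acceptance condition of the automaton. *Err* says that the next statement dereferences or frees **nil**. Conditions on pointer fields are evaluated through a scratch variable, as in [1].

Each statement becomes one step, except for loads, which must account for the rule that **free** resets all pointers to the freed node. We apply that rule lazily:

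- **free** $p$ sets the flag of the node, clears its pointer fields, and resets every variable equal to $p$.
- A *load* $p:=q{\to}f$ reads the field and then performs a second step, the *probe*. If $p$ is **nil**, the probe is local. Otherwise it accesses the node at $p$ and resets $p$ if the flag is set.

A field holds **nil** in the semantics of [1] exactly when it holds **nil** or a freed address here. The translation therefore preserves errors and termination.

*Definition 3.2.* The **execution graph** $G(\pi)$ has the nodes of $T$ and the steps of $\pi$ as vertices. It has three kinds of edges:

- *tree edges*, from step 0 to the root and from each node of $T$ to its children;
- *control edges*, from each step to the next;
- *memory edges*, which form one path for each heap node. The path starts at the vertex of $T$ or the allocation that creates the node, and visits its accesses in order.

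The **width** of $\mathcal I$ is the supremum of the widths of $G(\pi)$ over its finite executions. □

All degrees in $G(\pi)$ are at most $k+3$. From now on we fix an integer $w\ge k+3$.

## 4 Patches: a Local Representation of Executions

We now describe executions by conditions on single vertices of their graphs. Rational numbers serve as both times and addresses, and §6.2 removes them.

A *message* is one of $\mathsf{start}$, $\mathsf{tree}(x,y,q)$, $\mathsf{ctl}(t,s)$ and $\mathsf{cell}(t,a,c)$. Its *timestamp* is its first argument, or $-\infty$ for $\mathsf{start}$. A **stitch** is a valuation of one row of Table 1 that satisfies the condition in that row. Its inputs and outputs are its *ports*. Any $\mathsf{ctl}$ or $\mathsf{cell}$ output may be left out.

| Kind | Inputs | Outputs | Condition |
|---|---|---|---|
| init | $\mathsf{start}$ | $\mathsf{ctl}(t,s)$; also $\mathsf{tree}(a,t,q)$ if $q\ne\mathbf{nil}$ | $\mathit{Init}(q,a,s)$; $a<t$ if $q\neq\mathbf{nil}$, otherwise $a=\mathbf{nil}$ |
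| node | $\mathsf{tree}(x_0,x_{k+1},q)$ | $\mathsf{cell}(x_{k+1},x_0,c)$; $\mathsf{tree}(x_j,x_{j+1},q_j)$ for each $q_j\ne\mathbf{nil}$ | $x_0<\dots<x_{k+1}$; $\mathit{Node}(q_1,\dots,q_k,d,q)$ |
| loc | $\mathsf{ctl}(t,s)$ | $\mathsf{ctl}(t',s')$ | $t<t'$; $\mathit{Loc}(s,s')$ |
| new | $\mathsf{ctl}(t,s)$ | $\mathsf{ctl}(t',s')$, $\mathsf{cell}(t',t',c')$ | $t<t'$; $\mathit{New}(s,t',s',c')$ |
| acc | $\mathsf{ctl}(t,s)$, $\mathsf{cell}(u,a,c)$ | $\mathsf{ctl}(t',s')$, $\mathsf{cell}(t',a,c')$ | $t,u<t'$; $\mathit{Acc}(s,a,c,s',c')$ |

*Table 1. Stitches. In the second row, $c$ has data $d$ and an unset flag. Its $j$-th pointer is $x_j$ if $q_j\neq\mathbf{nil}$, and **nil** otherwise.*

A **patch** is a nonempty collection of stitches in which some outputs are *sewn*, one-to-one, to inputs carrying the same message. The remaining ports are *loose*. The sewn pairs are the edges of a directed graph on the stitches. Timestamps increase strictly along its paths, so this graph is acyclic.

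**Lemma 4.1.** *For every execution $\pi$ there is a patch with graph $G(\pi)$ whose only loose port is $\mathsf{start}$. The outputs of step $i\ge1$ have timestamp $i$, and all other timestamps are at most 0. If $\pi$ is finite, its last $\mathsf{ctl}$ output can be kept as a second loose port.*

*Proof.* Give the root the interval $[-1,0)$ and subdivide recursively, as in the second row of the table. Rename each input address to the left end of its interval, and the address allocated at step $i$ to $i$. Extend the renaming injectively to any other addresses that occur. It preserves all formulas of $\mathcal I$. Take one stitch for each vertex and leave out the unused outputs. □

**Lemma 4.2.** *Let $Q$ be a patch with exactly one init stitch and finitely many node stitches, in which every stitch has finitely many ancestors. Suppose that each loose port is $\mathsf{start}$, a $\mathsf{ctl}$ output or a $\mathsf{cell}$ output. Then the graph of $Q$ is $G(\pi)$ for an execution $\pi$ with the states recorded in $Q$.*

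*Proof.* Following $\mathsf{tree}$ or $\mathsf{ctl}$ inputs backward from any stitch leads to the init stitch. Hence the node stitches form a data tree with a run, and the other stitches form a single path.

The children of a node receive disjoint subintervals of its half-open interval, and none of them contains its address. So the input addresses are distinct and smaller than the time of the init stitch. Allocated addresses are larger than that time and increase along the path. Thus no address is created twice.

Following $\mathsf{cell}$ inputs backward from an access to $a$ leads to the unique stitch that creates $a$. A stitch has at most one $\mathsf{cell}$ output, so all accesses to $a$ lie on one path from that stitch. Timestamps increase along this path, which therefore lists the accesses in execution order. Each access thus reads the most recent content of $a$. □

## 5 Rank Certificates for Large Width

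This section shows that large width can be checked one vertex at a time, together with a single test on a matrix whose size depends only on $w$.

Let $h=3w+1$, and let $\mathbb F$ be the field with $2^{h+1}$ elements. It can be constructed in time polynomial in $h$ [5]. For $A\subseteq[h]$, let $P_A$ be the diagonal matrix with ones on $A$ and zeros elsewhere. For $M\in\mathbb F^{h\times h}$, put
$$M[A]=P_AM+MP_A .$$
This matrix keeps the entries of $M$ that have exactly one index in $A$. It is additive over disjoint sets $A$.

*Definition 5.1.* A **rank certificate** for a finite graph $(V,E)$ consists of a map $\tau:[h]\to V$ with at most $2w$ indices per vertex, a matrix $M\in\mathbb F^{h\times h}$, and a matrix $\Phi_e\in\mathbb F^{h\times h}$ of rank at most 2 for each edge $e$, such that:

- **(C1)** $\sum_{e\in\delta(\{v\})}\Phi_e=M[\tau^{-1}(v)]$ for every vertex $v$;
- **(C2)** $\operatorname{rank}M[A]>2w$ for every balanced $A$. □

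**Lemma 5.2.** *In a graph with a rank certificate, $|\delta(Z)|>w$ whenever $\tau^{-1}(Z)$ is balanced. In particular, the graph has width greater than $w$.*

*Proof.* Sum (C1) over $Z$. The edges inside $Z$ cancel, because $\mathbb F$ has characteristic 2. So $M[\tau^{-1}(Z)]=\sum_{e\in\delta(Z)}\Phi_e$, and this matrix has rank at most $2|\delta(Z)|$. Apply (C2) and Lemma 2.1(3). □

For the converse we first choose $\tau$, by the splitting argument of Robertson and Seymour [6]. Call $\tau$ *linked* if, for each balanced $A$, there are distinct $i_0,\dots,i_w\in A$, distinct $j_0,\dots,j_w\notin A$, and edge-disjoint undirected paths from $\tau(i_l)$ to $\tau(j_l)$ for $0\le l\le w$. Paths of length zero are allowed.

**Lemma 5.3.** *A graph of maximum degree at most $w$ and width greater than $4w$ has a linked map with at most $w$ indices per vertex.*

*Proof.* Suppose it has none. We split each set $Z$ with $|Z|\ge2$ and $|\delta(Z)|\le4w$ into two parts with boundaries of size at most $4w$. Starting from $V$, this gives a carving that contradicts the assumption on the width.

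If $|\delta(Z)|\le3w$, split off any vertex. Otherwise choose $h$ edges of $\delta(Z)$, and let $\tau(i)$ be the end in $Z$ of the $i$-th one. Some balanced $A$ lacks the required paths. Join a new source to $\tau(i)$ for each $i\in A$, and a new sink to $\tau(j)$ for each $j\notin A$. Menger's theorem gives $Y\subseteq V$ with
$$|\delta(Y)|+\alpha\le w,\qquad\text{where }\alpha=|A\mathbin{\triangle}\tau^{-1}(Y)|.$$
Each of $Z\cap Y$ and $Z\setminus Y$ holds at least $w+1-\alpha>|\delta(Y)|$ indices, so both are nonempty. Passing from $Z$ to either part removes more than $|\delta(Y)|$ boundary edges and adds at most $|\delta(Y)|$. □

We turn the paths into matrices using the transfer matrix of a linear network code [7, 8].

**Theorem 5.4.** *Every graph of maximum degree at most $w$ and width greater than $4w$ has a rank certificate.*

*Proof.* Take $\tau$ from Lemma 5.3. Replace each edge with two opposite arcs. For each $i\in[h]$, add an *entry arc* $\iota_i$ with head $\tau(i)$ and no tail, and an *exit arc* $o_i$ with tail $\tau(i)$ and no head. Let $K$ be the square matrix indexed by arcs in which $K_{ab}$ is a separate indeterminate if the head of $a$ is the tail of $b$, and 0 otherwise.

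*Choosing the coefficients.* For a balanced $A$, fix its $w+1$ paths. Let $U$ have as rows the unit vectors of $\iota_{i_0},\dots,\iota_{i_w}$, and let $W$ have as columns those of $o_{j_0},\dots,o_{j_w}$. Put
$$p_A=\det\begin{pmatrix}I+K&W\\U&0\end{pmatrix}.$$
Whenever $N=(I+K)^{-1}$ exists, $p_A=\det(I+K)\det(UNW)$.

Set $K_{ab}=1$ for consecutive arcs of the fixed paths, including their entry and exit arcs, and set all other entries to 0. Then $K$ is nilpotent, $N=I+K+K^2+\cdots$, and $UNW$ is the identity. So $p_A$ is a nonzero polynomial, and so is $\det(I+K)$.

Each of these polynomials has degree at most 1 in each indeterminate. The product of all of them therefore has degree at most $2^h+1<|\mathbb F|$ in each indeterminate, whatever the size of the graph. Hence it is nonzero at some point over $\mathbb F$. Fix such a point and define $M_{ij}=N(\iota_i,o_j)$.

*Condition (C2).* For balanced $A$, the block of $M$ with rows in $A$ and columns outside $A$ contains the invertible matrix $UNW$ of order $w+1$. The same holds for the complement of $A$. Thus $\operatorname{rank}M[A]\ge2w+2$.

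*Condition (C1).* For each arc $a$, define column vectors $x_a=(N(\iota_i,a))_{i\in[h]}$ and $y_a=(N(a,o_j))_{j\in[h]}$. Since $N=I+NK=I+KN$, we have $x_b=\sum_a x_aK_{ab}$ unless $b$ is an entry arc, and $y_a=\sum_bK_{ab}y_b$ unless $a$ is an exit arc. At every vertex $v$, therefore,
$$\sum_{b\text{ leaves }v}x_by_b^{\mathsf T}=\sum_{\substack{a\text{ enters }v\\ b\text{ leaves }v}}x_aK_{ab}\,y_b^{\mathsf T}=\sum_{a\text{ enters }v}x_ay_a^{\mathsf T}.$$
The term of $\iota_i$ is $P_{\{i\}}M$, and the term of $o_i$ is $MP_{\{i\}}$. Let $\Phi_e$ be the sum of the terms of the two arcs of $e$. It has rank at most 2, and the displayed identity becomes (C1). □

## 6 Reasoning about Patches through Constrained Horn Clauses

We now give one system that looks for errors, for executions that are too wide, and for infinite executions.

### 6.1 The CHC System

A patch is *marked* by $M$ and $A$ if it is decorated as follows:

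- each port carries a matrix of rank at most 2, and sewn ports carry the same matrix;
- the stitches $v$ hold disjoint sets $A_v\subseteq[h]$ of size at most $2w$, whose union is $A$;
- the matrices on the ports of $v$ sum to $M[A_v]$.

Every patch has a trivial marking, with zero matrices and empty sets.

Let $L=12w$. An *interface* is a multiset of at most $L$ ports, each with its direction, message and matrix. We write $X+Y$ for multiset union, and $\overline X$ for $X$ with inputs and outputs exchanged. The port $\mathsf{start}$ is taken with the zero matrix. Fig. 1 uses the following constraints:

- $\mathit{stitch}(X,A,M)$: $X$ lists the ports of a single stitch marked by $M$ and $A$.
- $\mathit{sew}(X_1,X_2,X)$: $X_1=S+Y_1$, $X_2=\overline S+Y_2$ and $X=Y_1+Y_2$, for some $S,Y_1,Y_2$.
- $\mathit{front}(Y)$: $Y$ contains only $\mathsf{ctl}$ and $\mathsf{cell}$ messages.
- $X\prec Y$: every timestamp in $X$ is smaller than every timestamp in $Y$.
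- $Y\cong Y'$: some order automorphism of $\mathbb Q$ maps $Y$ to $Y'$.

$$
\begin{array}{rrl}
\text{(I)}&\mathbf{Patch}(X,A,M)\leftarrow&\mathit{stitch}(X,A,M)\\
\text{(II)}&\mathbf{Patch}(X,A_1\cup A_2,M)\leftarrow&\mathbf{Patch}(X_1,A_1,M)\wedge\mathbf{Patch}(X_2,A_2,M)\\
&&{}\wedge A_1\cap A_2=\emptyset\wedge\mathit{sew}(X_1,X_2,X)\\[3pt]
\text{(III)}&\bot\leftarrow&\mathbf{Patch}(\{\mathsf{start},\text{output }\mathsf{ctl}(t,s)\},A,M)\wedge\mathit{Err}(s)\\[3pt]
\text{(IV)}&\mathbf{Rank}(M,0)\leftarrow&\mathit{true}\\
\text{(V)}&\mathbf{Rank}(M,j+1)\leftarrow&\mathbf{Rank}(M,j)\wedge j<2^h\\
&&{}\wedge(A^{(j)}\text{ balanced}\to\operatorname{rank}M[A^{(j)}]>2w)\\
\text{(VI)}&\bot\leftarrow&\mathbf{Patch}(\{\mathsf{start}\},[h],M)\wedge\mathbf{Rank}(M,2^h)\\[3pt]
\text{(VII)}&\mathbf{Front}(Y)\leftarrow&\mathbf{Patch}(\{\mathsf{start}\}+Y,A,M)\wedge\mathit{front}(Y)\\
\text{(VIII)}&\mathbf{Next}(X,Y')\leftarrow&\mathbf{Front}(X)\wedge\mathbf{Patch}(\overline X+Y,A,M)\\
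&&{}\wedge\mathit{front}(Y)\wedge X\prec Y\wedge Y\cong Y'\\
\text{(IX)}&\mathbf{Front}(Y)\leftarrow&\mathbf{Next}(X,Y)
\end{array}
$$

*Fig. 1. The system $\mathcal C(\mathcal I,w)$. Here $A^{(j)}$ is the subset of $[h]$ with binary code $j$. Compound arguments abbreviate constraints on fresh variables.*

An interface is stored in $L$ slots, in any order. Multiset equations are expressed with $O(L^2)$ Boolean variables that match slots. The relation $\cong$ says that matched slots agree outside their rational components, and that these components are ordered alike. Field arithmetic and rank are computable in polynomial time. The system can thus be built in time polynomial in $|\mathcal I|$ and $w$, and each clause mentions $O(w)$ messages.

**Lemma 6.1.** *If $\mathbf{Patch}(X,A,M)$ holds in the minimal model, then some finite patch marked by $M$ and $A$ has loose ports $X$. The converse holds whenever the graph of the patch has width at most $L-|X|$.*

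*Proof.* The first claim follows by induction on derivations. For the second, take an optimal carving. The stitches in any of its sets $Z$ form a patch with at most $|\delta(Z)|+|X|\le L$ loose ports. Apply (I) to the singletons and (II) to the splits. □

**Theorem 6.2.** *The minimal model of $\mathcal C(\mathcal I,w)$ has the following properties.*

1. *If it violates (III), some execution reaches an error. It violates (III) whenever an execution of width at most $L-2$ reaches an error.*
2. *If it violates (VI), then $\mathcal I$ has width greater than $w$. Otherwise $\mathcal I$ has width at most $4w$.*

*Proof.* No stitch outputs $\mathsf{start}$, so a patch with exactly one loose $\mathsf{start}$ has exactly one init stitch. Part (1) now follows from Lemmas 4.1, 4.2 and 6.1.

The fact $\mathbf{Rank}(M,2^h)$ holds iff $M$ satisfies (C2). A violation of (VI) therefore yields an execution graph with a rank certificate, and Lemma 5.2 applies.

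Finally, suppose that some execution has width greater than $4w$, and take a shortest one. It has a step after step 0, since otherwise its graph is a tree that can be carved along its subtrees with width at most $k+1$. Its last step has degree at most 2, so its width is at most $4w+2$ by Lemma 2.1(2). Theorem 5.4 gives a rank certificate, which marks the patch of Lemma 4.1. Since $4w+2\le L-1$, Lemma 6.1 shows that (VI) is violated. □

### 6.2 Removing the Rationals

Let $r$ be the largest number of rational variables in a clause. These variables occur only in comparisons with one another. Let them range over $[r]$ instead, encoded in binary. For each predicate $R$, with rational arguments $x$ and other arguments $y$, add the clause
$$R(x',y)\leftarrow R(x,y)\wedge\text{“$x$ and $x'$ are ordered alike”}.$$
The new system is over $\mathcal D$ alone and still has polynomial size.

**Lemma 6.3.** *The minimal model of the new system is the restriction of the old one to $[r]$. The two models violate the same queries, and their relations $\mathbf{Next}$ have chains of the same finite or infinite lengths.*

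*Proof.* Order automorphisms of $\mathbb Q$ map derivations to derivations, and any two tuples that are ordered alike are related by one. So the restriction is closed under the new clauses.

Conversely, consider a fact of the restriction, and use induction on the height of its derivation. An automorphism moves the last clause instance into $[r]$. The moved premises are derivable in the new system by induction. Hence so is the moved conclusion, and the added clause recovers the original fact. Instances of queries can be moved in the same way.

Because of the constraint $\cong$ in (VIII), $\mathbf{Next}$ is invariant under separate automorphisms on its two arguments. The elements of a chain can therefore be moved into $[r]$ independently. □

We use the name $\mathcal C(\mathcal I,w)$ for both systems and keep the rationals in proofs.

## 7 Termination

This section relates the chains of $\mathbf{Next}$ in the minimal model to executions. We first show that an infinite execution of bounded width has small cuts arbitrarily late.

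**Lemma 7.1.** *Let $\pi$ be an infinite execution whose finite prefixes have width at most $\omega\ge1$. Every finite set of vertices of $G(\pi)$ is contained in a finite set $Q$ with $|\delta(Q)|\le\omega$.*

*Proof.* Let $\Lambda_0$ consist of $T$ and an initial segment of steps, long enough to cover the given set. Divide the remaining steps into consecutive nonempty finite intervals $\Lambda_1,\Lambda_2,\dots$, so that each edge joins equal or consecutive layers. This is possible because all degrees are finite.

Choose one step in each of $\Lambda_1,\dots,\Lambda_{3\omega+1}$, and consider the prefix that ends with the last of these layers. By Lemma 2.1(3), its graph has a set $Z$ with at most $\omega$ boundary edges that contains more than $\omega$ of the chosen steps and misses more than $\omega$ of them.

The intervals are disjoint paths, so $Z$ splits at most $\omega$ of them. After complementing $Z$ within the prefix if necessary, there are $1\le i<j\le 3\omega+1$ with $\Lambda_i\subseteq Z$ and $\Lambda_j\cap Z=\emptyset$. Put
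$$Q=\Lambda_0\cup\dots\cup\Lambda_i\cup\bigl(Z\cap(\Lambda_{i+1}\cup\dots\cup\Lambda_{j-1})\bigr).$$
Each edge of $\delta(Q)$ has both ends in $\Lambda_i\cup\dots\cup\Lambda_j$, where $Q$ and $Z$ coincide. Hence $|\delta(Q)|\le\omega$. □

**Theorem 7.2.**

1. *If $\mathbf{Next}$ has an infinite chain, then $\mathcal I$ has an infinite execution.*
2. *If $\mathbf{Next}$ has a chain with $\ell\geq2$ links, then some finite execution has a set $S$ of at least $\ell-1$ steps, excluding step 0, with $|\delta(S)|\le2L$.*
3. *If $\mathcal I$ has width at most $4w$ and an infinite execution, then $\mathbf{Next}$ has an infinite chain.*

*Proof.* Take a chain and extend it backward until its first element is derived by (VII). Lemma 6.1 gives finite patches $R_0,R_1,\dots$ that witness this element and the links. Applying a suitable order automorphism to each patch in turn, we may assume that $R_0$ has loose ports $\{\mathsf{start}\}+X_0$, and that $R_i$ has loose ports $\overline{X_{i-1}}+X_i$ with $X_{i-1}\prec X_i$. Sew consecutive patches together.

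For $i\ge1$, the patch $R_i$ has no loose $\mathsf{start}$ or $\mathsf{tree}$ port. So it has no init stitch. It has no node stitch either, as one sees by following $\mathsf{tree}$ inputs backward.

Timestamps increase along paths, so no path can pass from an input in $X_{i+1}$ to a port in $X_i$. Consequently:

$(\ast)$ All ancestors of $R_0\cup\dots\cup R_i$ lie in $R_0\cup\dots\cup R_{i+1}$, and none of them has an input in $X_{i+1}$.

(1) By $(\ast)$, the union of all the patches satisfies the hypotheses of Lemma 4.2. It has infinitely many steps.

(2) By $(\ast)$, the patch formed by $R_0,\dots,R_{\ell-1}$ and their ancestors satisfies those hypotheses. Take $S=R_1\cup\dots\cup R_{\ell-1}$.

(3) Take the patch of Lemma 4.1 for the infinite execution, with the trivial marking. We use Lemma 7.1 to choose finite sets $Q_0\subsetneq Q_1\subsetneq\cdots$ with $|\delta(Q_i)|\le4w$. Let $Q_0$ contain $T$ and step 0. Given $Q_i$, let $t$ be the last step in or adjacent to it. Let $Q_{i+1}$ contain $T$, the steps up to $t$, and all their neighbours.

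The timestamps on $\delta(Q_i)$ are at most $t$, and those on $\delta(Q_{i+1})$ exceed $t$. Let $X_i$ list the ports of $Q_i$ that lie on $\delta(Q_i)$. Then $\mathit{front}(X_i)$ and $X_i\prec X_{i+1}$ hold.

The patch $Q_0$ has loose ports $\{\mathsf{start}\}+X_0$, and $Q_{i+1}\setminus Q_i$ has loose ports $\overline{X_i}+X_{i+1}$. Each of these patches has at most $8w$ loose ports and, by Lemma 2.1(1), width at most $4w$. All of them are derivable by Lemma 6.1, so $X_0,X_1,\dots$ is a chain. □

## 8 Verifying Memory Safety

This section combines the preceding results and compares them with the knitted-tree procedure.

### 8.1 The Main Theorem

For solvers that do not support well-foundedness, let $\mathcal C(\mathcal I,w,b)$ extend $\mathcal C(\mathcal I,w)$ with three clauses that exclude chains with $2^b$ links:
$$\mathbf{Len}(X,0)\leftarrow\mathit{true},\qquad \mathbf{Len}(Y,j+1)\leftarrow\mathbf{Len}(X,j)\wedge\mathbf{Next}(X,Y)\wedge j<2^b,\qquad\bot\leftarrow\mathbf{Len}(X,2^b).$$

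Call $\mathcal D$ *oligomorphic* if its automorphisms have finitely many orbits on the tuples of each given list of sorts. Examples are finite types, an infinite set with equality, and $(\mathbb Q,<)$, each with finitely many constants.

**Theorem 8.1.** *Let $\mathcal I$ be an instance over any data theory $\mathcal D$, and let $w\ge k+3$. The systems $\mathcal C(\mathcal I,w)$ and $\mathcal C(\mathcal I,w,b)$ are over $\mathcal D$ and can be built in time polynomial in $|\mathcal I|$, $w$ and $b$. Moreover:*

1. *If $\mathcal C(\mathcal I,w)$ has a solution with $\mathbf{Next}$ well-founded, then $\mathcal I$ is memory safe and has width at most $4w$. This is the case in particular if $\mathcal C(\mathcal I,w,b)$ is satisfiable.*
2. *If $\mathcal I$ is memory safe and has width at most $w$, then $\mathcal C(\mathcal I,w)$ has a solution with $\mathbf{Next}$ well-founded.*
3. *Under the hypotheses of (2), if $\mathcal D$ is oligomorphic, then $\mathcal C(\mathcal I,w,b)$ is satisfiable for all large $b$.*

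*Proof.* (1) Theorem 6.2(2) bounds the width by $4w$. Theorem 6.2(1) then excludes errors, and Theorem 7.2(3) excludes infinite executions.

(2) The minimal model violates no query by Theorem 6.2, and $\mathbf{Next}$ is well-founded by Theorem 7.2(1).

(3) Automorphisms of $\mathcal D$ and of $(\mathbb Q,<)$ preserve the minimal model. Together they have finitely many orbits on interfaces. A chain with more elements than orbits contains a segment from some $X$ to $\gamma X$, for an automorphism $\gamma$. The images of this segment under the powers of $\gamma$ form an infinite chain, contrary to (2). □

*The procedure.* Enumerate the pairs $(w,b)$. Answer *unsafe* if clauses (I)–(III) are unsatisfiable, and *safe* if $\mathcal C(\mathcal I,w,b)$ is satisfiable. Both answers are correct. If the solver answers every call, each reachable error is eventually reported. Testing well-foundedness in place of the counter also confirms every safe instance of bounded width.

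Ordinary CHCs cannot do the latter in general. Over linear integer arithmetic, CHC unsatisfiability is recursively enumerable, so an algorithm with a CHC oracle accepts a $\Sigma^0_2$ set. But counter machines are instances of width at most 2, and their termination on all inputs is $\Pi^0_2$-complete.

### 8.2 Comparison with Knitted-Trees

The procedure of [1] answers *safe* with parameters $m,n$ only if no $(m,n)$-knitted-tree complying with the precondition overflows or runs out of memory. We use three features of such knitted-trees [1, §4].

- **(K1)** The *backbone* is the input tree, or a single root if that tree is empty, with leaves attached. Each heap node is *hosted* by a backbone node, and input nodes host themselves. The *lace* is a sequence of frames that starts at the root and has at most $n$ frames on each backbone node. Consecutive frames lie on equal or adjacent nodes.
- **(K2)** Each executed statement appends at least one frame. A load $p:=q{\to}f$ starts at or passes through the host of $q$, and it ends at the host of its result unless that is **nil**. Any other statement that accesses or allocates a node ends at the host of that node.
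- **(K3)** A statement ends where it started, or at the host of a node whose address occurs in its steps. An allocation uses one of the $m$ spare leaves directly below its starting point.

**Theorem 8.2.** *Suppose that the procedure of [1] answers safe with parameters $m,n$, and let $\mathcal I$ be the corresponding instance. Let $\nu$ be the number of pointer variables plus $k+1$, and put $z=7n+k+1$ and $w=z+\nu z^2$. Then $\mathcal I$ has width at most $w$, and $\mathcal C(\mathcal I,w,b)$ is satisfiable for some $b=O(\log(w+m))$.*

*Proof.* Fix a finite execution. By Lemma 2.1(1), we may assume that it does not stop in the middle of a load.

*Placing the vertices.* Assign step 0 to the first frame, and the first step of a load to its frame on the host of $q$. Assign every other step to the last frame of its statement. This assignment is monotone and gives each frame at most three steps. Place each step on the backbone node of its frame, and each input node on itself.

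Call a memory edge *stale* if it enters a probe of a freed node. By (K2), every other memory edge has both ends placed on the same backbone node.

*Carving the graph.* Proceed along the backbone. From the set of vertices placed in the subtree of $u$, split off the vertices on $u$ one at a time, and then the child subtrees one at a time. Every set $Z$ obtained in this way consists of some of the vertices on a node $u$ and all the vertices in some of its child subtrees.

The lace segment of a control edge in $\delta(Z)$ visits $u$, and each frame lies in at most four such segments. So $\delta(Z)$ has at most $4n$ control edges. It also has at most $k+1$ tree edges and at most $3n$ memory edges that are not stale. This makes at most $z$ edges that are not stale.

*Counting stale edges.* Say that a control edge carries the addresses in its state, a memory edge the address of its node and those in its content, and a tree edge the address of its head. Each edge carries at most $\nu$ addresses.

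An address is introduced at a single vertex, namely its allocation or the tail of its tree edge. It reaches every other vertex where it occurs along edges that are not stale. Indeed, a freed node has no pointers, and a probe receives its address through its control edge.

Hence at most $\nu z$ heap nodes have a stale edge in $\delta(Z)$. The stale edges of one node span disjoint sets of control edges, and each one in $\delta(Z)$ spans a control edge in $\delta(Z)$. Each node thus contributes at most $z$ of them, and $|\delta(Z)|\le w$.

*Bounding the chains.* Let $S$ be a set of steps that excludes step 0 and has $|\delta(S)|\le y$. It is a union of at most $y$ intervals. Every address occurring in $S$ is carried by $\delta(S)$ or allocated in $S$. Let $B$ contain the hosts of the addresses carried by $\delta(S)$, and the starting point of the first complete statement of each interval. Then $|B|\le(\nu+1)y$.

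By (K3) and induction on time, each complete statement in $S$ ends in $B$ or on a spare leaf directly below $B$. For allocations, this uses the fact that spare leaves have no children. Each of these statements appends a frame where it ends, so
$$|S|\le2n(m+1)(\nu+1)y+2y .$$
By Theorem 7.2(2), the length of chains is polynomial in $w$ and $m$. Together with Theorem 8.1(2), this proves the claim. □

The inclusion is strict. In both examples below, the vertices can be divided into a sequence of groups of bounded size, with edges only within a group or between consecutive groups. Splitting off the vertices in that order shows that the width is bounded.

*Example 8.3.* The input is a root with two lists of Boolean values attached. The program advances one pointer along each list per iteration, until one of them is **nil**. The lace crosses the root in every iteration, so no $n$ suffices. Group the $i$-th iteration with the $i$-th nodes of the two lists. Theorem 8.1(3) then gives a proof of safety with ordinary CHCs. □

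*Example 8.4.* On the empty tree and an integer input $d$, the program pushes $d$ fresh nodes onto a list, and then pops and frees them. No $m$ suffices, and the size of the tree does not bound the running time. Group the push and the pop of each node. Theorem 8.1(2) applies. □

## 9 Optimality of the Width Restriction

Our clauses copy the data constraints of an instance without interpreting them, as the knitted-tree clauses do. This section shows that no exact encoding of this kind can go beyond bounded width.

The **guarded instance** $\mathcal I^\Gamma$ uses a new sort $\Gamma$ with two constants, $\mathsf{none}$ and $\mathsf{last}$. It is obtained from $\mathcal I$ as follows:

- States, node data and automaton states get one more component of sort $\Gamma$, their *tag*. The automaton state **nil** has tag $\mathsf{none}$, and all other automaton states must have a different tag.
- Each of *Node*, *Init*, *Loc*, *New* and *Acc* is conjoined with a fresh relation symbol applied to the tags of its arguments.
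- *Err* is replaced with the test that the tag of the state is $\mathsf{last}$.

A CHC system is *exact* for $\mathcal I^\Gamma$ if, under every finite interpretation of $\Gamma$ and the new symbols, it is unsatisfiable precisely when $\mathcal I^\Gamma$ can reach an error. The system may use further fixed sorts and operations, such as integer arithmetic, provided that they do not involve $\Gamma$.

**Theorem 9.1.** *Let $w\ge k+3$. If $\mathcal I$ has width at most $w$, then $\mathcal I^\Gamma$ has an exact system with $O(w)$ variables of sort $\Gamma$ per clause. If $\mathcal I^\Gamma$ has an exact system with at most $w$ such variables per clause, then $\mathcal I$ has width at most $4w$. In particular, an exact system exists iff $\mathcal I$ has bounded width.*

*Proof.* Erasing tags turns each execution of $\mathcal I^\Gamma$ into an execution of $\mathcal I$ with the same graph. The first claim thus follows from Theorem 6.2(1), applied to clauses (I)–(III) for $\mathcal I^\Gamma$.

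For the second claim we adapt the parity construction of [9, 10]. Suppose that $\mathcal E$ is exact with at most $w$ variables of sort $\Gamma$ per clause, and that $G(\pi)=(V,E)$ has width greater than $4w$.

*The interpretations.* For $\chi:V\to\mathbb F_2$, let $H_\chi$ have universe $(E\times\mathbb F_2)\cup\{\mathsf{none},\mathsf{last}\}$. Each vertex $v$ contributes tuples to the relation of its kind. Such a tuple has an element $(e,\beta_e)$ in each position that corresponds to an edge $e$ at $v$. It has $\mathsf{last}$ in the position of the final state of $\pi$, and $\mathsf{none}$ in all other positions. We include exactly the choices of bits with $\sum_e\beta_e=\chi(v)$.

Over $H_0$, replaying $\pi$ with all bits zero reaches an error.

Over $H_{\mathbf 1_v}$, where $\mathbf 1_v$ is the indicator of any vertex $v$, no error is reachable. Indeed, consider an execution that reaches one. Its step 0 must use a tuple of step 0 of $\pi$. An incoming tag $(e,\beta)$ forces a vertex to use a tuple of the head of $e$. By induction along tree and control edges, the execution has the same vertices as $\pi$, and each uses one of its own tuples. A tag $(e,\beta)$ read from memory can only have been written by the tail of $e$. So the two ends of every edge agree on its bit. Summing all the parity equations gives $0=1$.

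By exactness, $\mathcal E$ derives $\bot$ over $H_0$. We obtain a contradiction by turning this derivation into one over some $H_{\mathbf 1_v}$.

*Large components.* Take $\tau$ from a rank certificate for $G(\pi)$. For each $X\subseteq E$ with $|X|\le w$, some undirected component $C(X)$ of $G(\pi)-X$ holds more than $2w$ indices. Otherwise some union of components would hold a balanced set of indices, contrary to Lemma 5.2. Any two components $C(X)$ and $C(X')$ intersect, and each has at least two vertices.

*Changing the derivation.* For each clause instance $c$ in the derivation tree, let $X_c$ be the set of the at most $w$ edges that occur in its values. We choose a vertex $u_c\in C(X_c)$ and a map $\varphi_c:E\to\mathbb F_2$, going from the root to the leaves.

At the root, choose $u_c$ arbitrarily, call it $v$, and set $\varphi_c=0$. For a child $c'$ of $c$, choose $u_{c'}\in C(X_c)\cap C(X_{c'})$. Obtain $\varphi_{c'}$ by flipping $\varphi_c$ along a path from $u_c$ to $u_{c'}$ that avoids $X_c$.

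In instance $c$, replace each value $(e,\beta)$ with $(e,\beta+\varphi_c(e))$. A parent $c$ and its child still agree on their common atom, because their maps agree on $X_c$.

By induction from the root, the replacement at $c$ is an isomorphism from $H_0$ to $H_{\mathbf 1_v+\mathbf 1_{u_c}}$. The latter differs from $H_{\mathbf 1_v}$ only in the tuples of $u_c$. Every such tuple mentions an edge outside $X_c$, since $u_c$ has a neighbour in $G(\pi)-X_c$. The constraint of $c$ therefore holds over $H_{\mathbf 1_v}$ after the replacement, and $\mathcal E$ derives $\bot$ there. □

## 10 Related Work

The closest work is that of Faella and Parlato [1, 2], from which we take the problem, the preconditions, and the plan of pairing an error query with an overflow query. They observe that knitted-trees have bounded treewidth and suggest extending the method to other data structures of bounded treewidth. Theorem 8.2 and the two examples show that the method given here strictly extends theirs.

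Madhusudan and Parlato [11] explain many decidability results through the treewidth of execution graphs. Inverso et al. [12] bring this approach to programs with data, and Faella et al. [13] express it with CHCs. These two analyses are under-approximations, developed in detail for recursive sequential programs. Clauses (I)–(III) follow the same principle. Bollig et al. [14] check restrictions on communicating systems with finite data by noting that a shortest violation still has bounded width. Theorem 6.2 uses this observation. Our additions are the polynomial-size width check, the exact treatment of termination with arbitrary data, and the matching lower bound.

Esen, Rümmer and Weber [15] give a sound and complete CHC encoding of assertion safety for heap programs over the integers, with no width restriction. It starts from an empty heap and reads all nondeterministic choices from the digits of an integer input. It thus covers some programs that we do not, but it does not treat termination. By Theorem 9.1, completeness for all programs is impossible for encodings that are independent of the data theory. Mathur et al. [16] decide memory safety for a class of single-pass programs with uninterpreted data.

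Several of our tools have known sources. Timestamped reads and writes come from offline memory checking [17]. The connection between disjoint paths and the ranks of a transfer matrix comes from network coding [7, 8]. We use it through the conservation law (C1), which can be checked locally and implies the bound on cuts directly.

## 11 Conclusions and Future Work

Memory safety of bounded-width programs reduces to polynomially many Horn constraints over their own data theory and one well-foundedness condition. The clauses prove the width bound along with safety, so it never has to be trusted.

*Future work.* The encoding has not been implemented. An interface carries $O(w^4)$ certificate bits, and reducing this number is likely to matter in practice. We also do not know whether clauses of polynomial size can close the gap between $w$ and $4w$. Programs of unbounded width remain outside the method, and Theorem 9.1 shows that a general treatment of them must use abstraction or particular properties of the data.
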